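\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{example}{Example}[section]
\newcommand{\E}{\mathbf{E}}
\newcommand{\Pp}{\mathbf{P}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\Xb}{\overline{X}}
\newcommand{\Rb}{\overline{R}}
\newcommand{\eps}{\varepsilon}
\begin{document}

\title{\textbf{An Efficient Estimator, on Logarithmic Average over Sample Sizes, for the Mean of a Distribution with Only a Finite First Moment}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent We develop an efficiency theory for the mean of independent, identically distributed observations which requires only a finite first moment. The mean absolute error of an estimator is divided by that of the sample mean, and the ratio is averaged over the sample sizes $n$ with weights $1/n$. For this criterion, we find the exact asymptotic minimax risk over each generalized domain of attraction, and we construct a single estimator which meets the resulting bound at every non-degenerate distribution with a finite mean. Neither regular variation nor the choice of a sample fraction is involved. The sample mean meets the bound only if it is asymptotically normal along a set of sample sizes of logarithmic density one. We also show that the averaging cannot be removed.
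\end{abstract}

\section{\textbf{Introduction}}

\noindent Let $X_1,X_2,\dots$ be independent copies of a real random variable (r.v.) $X$ with distribution $F$. We assume only that $F$ belongs to the class $\mathcal F$ of non-degenerate distributions with a finite mean $\mu=\mu(F)$, and we wish to estimate $\mu$. When $\E X^2<\infty$, the sample mean $\Xb_n$ is asymptotically efficient in the non-parametric model (see, e.g., van der Vaart, 1998, Chapter 25). When $\E X^2=\infty$, the information bound is infinite and no longer tells us which estimator to use.

Extreme value theory shows that much may then be gained. Suppose that $X\geq0$ and that $1-F$ is regularly varying with index $-\alpha$, $1<\alpha<2$. Peng (2001) replaced the $k$ largest observations by the integral of a fitted Pareto tail, which gives
\[
\widehat\mu_n^{P}=\frac kn\,\frac{\widehat\alpha}{\widehat\alpha-1}\,X_{n-k,n}+\frac1n\sum_{i=1}^{n-k}X_{i,n}.
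\]
Here the $X_{i,n}$ are the order statistics and $\widehat\alpha$ is Hill's estimator. Under a second-order condition and for suitable $k$, this estimator is asymptotically normal and converges faster than $\Xb_n$. Johansson (2003) used a generalized Pareto tail. Brahimi \textit{et al.} (2013), whose paper is our starting point, fitted a tail with two terms in order to lower the bias, and assumed a third-order condition. Each of these methods rests on a power law, on a rate of approach to it, and on a choice of $k$ matched to that rate.

Another line of work assumes nothing about the shape of the tail. Worst cases over moment classes are treated by Bubeck \textit{et al.} (2013), Devroye \textit{et al.} (2016) and van Parys and Zwart (2026). The closest result to ours is that of Dang \textit{et al.} (2023). For every distribution with a finite mean, and for a given sample size and confidence level, they construct a neighbour which cannot be told apart from it. They deduce that the median of means is optimal on such neighbourhoods up to constant factors. From this point of view, extrapolation of the tail seems to gain very little.

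We therefore ask how much can really be gained over $\Xb_n$ at a given distribution, and whether one estimator can collect the whole gain without being told anything about the tail. We answer both questions for the following criterion. For an estimator $T=(T_n)$, put
\begin{equation}\label{risk}
e_n=e_n(F):=\E|\Xb_n-\mu|,\qquad R_n(T,F):=\frac{\E|T_n-\mu|}{e_n},
\end{equation}
and
\begin{equation}\label{avrisk}
\Rb_N(T,F):=\frac1{\lambda_N}\sum_{n=1}^N\frac{R_n(T,F)}n,\qquad \lambda_N:=\sum_{n=1}^N\frac1n .
\end{equation}
Thus all orders of magnitude of the sample size have the same weight, and the sample mean has risk $1$. Proposition \ref{prop} shows that some averaging is unavoidable. The criterion differs from that of Dang \textit{et al.} (2023), so we do not settle their question on sharp constants at a fixed sample size.

Our estimator is built in three steps. First, let $Z_1\geq\dots\geq Z_n$ be the ordered values of $|X_1|,\dots,|X_n|$. Let $nB_n$ be the sum of the sample without its two terms of largest modulus (ties are broken by index), and put
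\[
v_n:=\frac1n\Big(\sum_{i=3}^nZ_i^2\Big)^{1/2}.
\]

Second, we list the possible tail corrections. Let $\mathbf y$ be a collection of real numbers with finitely many members outside each neighbourhood of $0$. Write $y^*$ for its largest modulus, and $y_i^+$, $y_i^-$ for its $i$-th largest positive and negative parts (zero if there are none). Let $\varphi_1,\varphi_2,\dots$ run through the polynomials with rational coefficients in any finite number of variables, each one occurring infinitely often. Put
\begin{equation}\label{corr}
\Delta_a(\mathbf y):=y^*\varphi_a\Big(\frac{y_1^+}{y^*},\frac{y_1^-}{y^*},\frac{y_2^+}{y^*},\frac{y_2^-}{y^*},\dots\Big),\qquad
T_{n,a}:=\Xb_n-\frac{\Delta_a(X_1,\dots,X_n)}n,
\end{equation}
with $\Delta_a=0$ if $y^*=0$. Corrections which go too far are discarded:
\begin{equation}\label{expert}
A_{n,a}:=\begin{cases}T_{n,a}&\text{if }|T_{n,a}-B_n|\leq\min\{av_n,\ \sqrt{v_n},\ Z_1v_n^2\},\\ B_n&\text{otherwise.}\end{cases}
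\end{equation}

Third, each rule is judged by what it did at smaller sample sizes, with $\Xb_n$ in place of $\mu$. For $n\geq4$, let $p$ be such that $n$ lies in $\mathcal E_p:=\{m:2^{2^p}\leq m<2^{2^{p+1}}\}$. Put $h:=2^{p/4}$ and $[x]_h:=\max(-h,\min(x,h))$. For $m<n$, cut the sample into $\lfloor n/m\rfloor$ consecutive blocks of length $m$, ignoring the remainder. Let $\widehat e_{m,n}$ be the average distance between the block means and $\Xb_n$, and set
\[
\widehat\ell_{m,n}(a):=\Big[\frac{|A_{m,a}-\Xb_n|-|B_m-\Xb_n|}{\widehat e_{m,n}}\Big]_h ,
\]
or $0$ if $\widehat e_{m,n}=0$. The new estimator is
\begin{equation}\label{new}
\widehat\mu_n:=\sum_{a=1}^pw_n(a)A_{n,a},\qquad
w_n(a)\propto\exp\Big\{-h^{-3}\sum_{m\in\mathcal E_p,\ m<n}\frac{\widehat\ell_{m,n}(a)}m\Big\},
\end{equation}
where the weights sum to one. For $n\leq3$ we take $\widehat\mu_n=\Xb_n$.

Several ingredients are borrowed. Exponential weighting is standard in sequential prediction (Cesa-Bianchi and Lugosi, 2006). Estimating errors from smaller samples goes back at least to Hall (1990) and Politis and Romano (1994). Subsequential limits of normalized sums were studied by Doeblin (1940), and limit theorems in logarithmic density by Berkes and Dehling (1993). Averaging over scales to obtain an invariant measure is familiar in fractal geometry (Hochman, 2010). The difficulty particular to our problem is that $\Xb_n$ need not be appreciably more accurate than $\Xb_m$, even when $n/m$ is huge, and the data do not reveal when this happens. We overcome it by the inequality $\sum_{n\geq m}(\E v_n^2)^{1/2}/n\leq Ce_m$, valid for every $F\in\mathcal F$. It implies that, when the rules cannot be judged, the choice among them hardly matters.

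Section \ref{sec2} states the efficiency bound and the main results. Section \ref{sec3} gives examples and explains the need for averaging. Section \ref{sec4} contains the proofs, and Section \ref{sec5} some closing comments. Three auxiliary lemmas are proved in the Appendix.

\section{\textbf{Main results}}\label{sec2}

\noindent Let $L_n(F)$ be the law of $(\Xb_n-\mu)/e_n$. It belongs to the set $\mathcal L$ of laws with first absolute moment at most $1$, which is compact for weak convergence. In general $L_n(F)$ has no limit, so we record how often it visits each part of $\mathcal L$:
\[
\Pi_N(F):=\frac1{\lambda_N}\sum_{n=1}^N\frac1n\,\delta_{L_n(F)} .
\]
A weak limit point of $\Pi_N(F)$ is called a \emph{profile} of $F$. By compactness, every $F\in\mathcal F$ has at least one. The \emph{generalized domain of attraction} of a probability measure $\Pi$ on $\mathcal L$ is
\[
\mathcal D(\Pi):=\{G\in\mathcal F:\ \Pi_N(G)\to\Pi\}.
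\]
If $\Pi$ is concentrated at a centred normal or stable law with first absolute moment $1$, this set contains the classical domain of attraction of that law.

Three kinds of laws will occur. The first is $\Phi:=\mathcal N(0,\pi/2)$. The second consists of the point masses $\delta_d$ with $|d|\leq1/2$. For the third, let $\nu$ be a measure on $\mathbb R\setminus\{0\}$ with $\int\min(x^2,|x|)\,d\nu<\infty$. Let $\mathbf Y$ be the collection of points of a Poisson process with intensity $\nu$, and put
\[
S_\nu:=\lim_{\eps\downarrow0}\Big(\sum_{Y\in\mathbf Y,\ |Y|>\eps}Y-\int_{|x|>\eps}x\,d\nu\Big).
\]
We denote by $\mathcal J$ the set of laws of $S_\nu$ for which $\nu$ has infinite mass and $\E|S_\nu|=1$, and we identify such a law with $\nu$. For $t\in\mathbb R$, let $\theta_t\nu\in\mathcal J$ be the image of $e^t\nu$ under $x\mapsto x/\E|S_{e^t\nu}|$. We say that $\Pi$ is \emph{stationary} if it is carried by these three kinds of laws and its restriction to $\mathcal J$ is invariant under every $\theta_t$.

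A measurable function $\Delta$ is called \emph{equivariant} if $\Delta(c\mathbf y)=c\Delta(\mathbf y)$ for all $c>0$. For stationary $\Pi$, the efficiency bound is
\begin{equation}\label{bound}
r(\Pi):=\Pi\{\Phi\}+\int_{\{\delta_d:\,|d|\leq1/2\}}|d|\;d\Pi+\inf_{\Delta\text{ equivariant}}\int_{\mathcal J}\E\,|S_\nu-\Delta(\mathbf Y)|\,d\Pi(\nu).
\end{equation}
The last term measures the part of the error of the sample mean which cannot be predicted from the extreme observations.

We state four theorems. The first shows that (\ref{bound}) is defined for every profile of every $F\in\mathcal F$. The second improves on the sample mean by a simple rule. The third and the fourth, which form our main result, show that $r(\Pi)$ cannot be beaten over $\mathcal D(\Pi)$ and that $\widehat\mu_n$ attains it.

\begin{theorem}\label{T1}
Every profile of every $F\in\mathcal F$ is stationary.
\end{theorem}

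For $K\geq1$, consider the estimator which deletes an observation when it dwarfs all the others:
\[
\widetilde\mu_n:=\frac1n\sum_{i=1}^nX_i\,\I\Big(X_i^2\leq K^2\sum_{l\neq i}X_l^2\Big).
\]
Rules of this type have been studied for particular families of skewed laws; see Rivest (1994) on Winsorized means.

\begin{theorem}\label{T2}
There is an absolute constant $K$ such that the following hold for every $F\in\mathcal F$.

\noindent(i) The series $\sum_n\{1-R_n(\widetilde\mu,F)\}/n$ converges if $\E X^2<\infty$, and diverges to $+\infty$ if $\E X^2=\infty$.

\noindent(ii) If $\Pi_N(F)\to\Pi$ along a subsequence and $\Pi\{\Phi\}<1$, then $\limsup\Rb_N(\widetilde\mu,F)<1$ along this subsequence.
\end{theorem}

\begin{theorem}\label{T3}
For every stationary $\Pi$ there is a random distribution $G$, belonging to $\mathcal D(\Pi)$ almost surely, such that every estimator $T$ satisfies
\[
\E\Big[\limsup_{N\to\infty}\Rb_N(T,G)\Big]\geq r(\Pi).
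\]
\end{theorem}

\begin{theorem}\label{T4}
Let $F\in\mathcal F$. If $\Pi_N(F)\to\Pi$ along a subsequence, then, along this subsequence,
\begin{equation}\label{attain}
\limsup\Rb_N(\widehat\mu,F)\leq r(\Pi).
\end{equation}
Moreover, $\widehat\mu_n\to\mu$ almost surely. If $\E X^2<\infty$, then $\sqrt n(\widehat\mu_n-\Xb_n)\to0$ almost surely.
\end{theorem}

In Theorem \ref{T3} the estimator is arbitrary and may be designed with knowledge of $\Pi$. The corollary below says that this knowledge does not lower the minimax risk.

\begin{corollary}\label{cor}
(i) Let $\mathcal P$ be any non-empty set of stationary measures, and let $\mathcal D(\mathcal P)$ consist of the $F\in\mathcal F$ whose profiles all lie in $\mathcal P$. Then
\[
\inf_T\sup_{F\in\mathcal D(\mathcal P)}\limsup_N\Rb_N(T,F)=\sup_{F\in\mathcal D(\mathcal P)}\limsup_N\Rb_N(\widehat\mu,F)=\sup_{\Pi\in\mathcal P}r(\Pi).
\]
(ii) For stationary $\Pi$ we have $r(\Pi)\leq1$, with equality if and only if $\Pi\{\Phi\}=1$. Hence $\limsup_N\Rb_N(\widehat\mu,F)\leq1$ for every $F\in\mathcal F$. Also $\liminf_N\Rb_N(\widehat\mu,F)<1$, unless $L_n(F)\to\Phi$ along a set of logarithmic density one.
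\end{corollary}

\section{\textbf{Illustrative examples}}\label{sec3}

\begin{example}\label{ex1}\rm
Suppose that $\Pi$ is carried by measures $\nu\in\mathcal J$ such that $\nu(B/c)=\lambda\nu(B)$ for all Borel sets $B$, where $c,\lambda>1$ are fixed. If $B$ is bounded away from $0$, the number of points of $\mathbf Y$ in $B/c^j$, divided by $\lambda^j$, tends to $\nu(B)$ almost surely. So $\nu$, and with it $S_\nu$, is recovered from $\mathbf Y$ equivariantly, and $r(\Pi)=0$. For $F\in\mathcal D(\Pi)$ it follows that $R_n(\widehat\mu,F)\to0$ along a set of logarithmic density one. This covers the domains of attraction of the stable laws with $1<\alpha<2$. It also covers tails which are not regularly varying, such as the St.\ Petersburg law $\Pp(X=3^j)=3\cdot4^{-j}$, $j\geq1$.
\end{example}

\begin{example}\rm
Let $\xi$ be uniform on $(0,1)$ and let $\omega_j$, $j\in\mathbb Z$, be uniform on $\{1,2\}$, all independent. Let $\Pi$ be the law of $\sum_j4^{\xi-j}\delta_{\omega_j3^j}$, rescaled so as to lie in $\mathcal J$. It is stationary, and $r(\Pi)<1$ by Corollary \ref{cor}. If $r(\Pi)$ were zero, $S_\nu$ would almost surely be an equivariant function of $\mathbf Y$, and this would remain true without the rescaling. But on the event that the atom with $j=0$ receives no point, $\mathbf Y$ does not depend on $\omega_0$, while $S_\nu$ does. Thus $0<r(\Pi)<1$.
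\end{example}

\begin{example}\rm
If $X\geq0$ and $1-F(x)\sim1/(x\log^2x)$, the error of $\Xb_n$ comes mainly from values which are typically absent from the sample. Lemmas \ref{LA1} and \ref{LA3} give $L_n(F)\to\delta_{-1/2}$, and the bound equals $1/2$.
\end{example}

A general $F$ may pass through all these regimes infinitely often. The next result shows that an efficient estimator has to be poor at some sample sizes.

\begin{proposition}\label{prop}
If an estimator $T$ satisfies (\ref{attain}) in place of $\widehat\mu$ for all $F\in\mathcal F$, then $\limsup_nR_n(T,F)=\infty$ for some $F\in\mathcal F$.
\end{proposition}

\noindent\textbf{Proof.} The probability densities on $(0,\infty)$ with finite mean form a complete space for the metric $\int(1+x)|f-g|\,dx$. On this space $R_n(T,\cdot)$ is lower semicontinuous. The densities which equal $cx^{-5/2}$ for some $c>0$ and all large $x$ are dense. Let $F$ have such a density. By Example \ref{ex1} and Lemma \ref{LA1}, $\E|T_n-\mu(F)|=o(n^{-1/3})$ along a subsequence.

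Fix $k$ and let $F_n$ be $F$ conditioned on $X\leq(n/k)^{2/3}$. Then $F_n\to F$. The likelihood ratio of $n$ observations from $F_n$ with respect to $F$ is bounded in $n$, so the last estimate also holds under $F_n$. On the other hand,
\[
\mu(F)-\mu(F_n)\sim2c(k/n)^{1/3},\qquad e_n(F_n)\leq(1+o(1))\sqrt{2c}\,k^{-1/6}n^{-1/3}.
\]
Hence $\limsup_nR_n(T,F_n)\geq\sqrt{2ck}$. As $k$ is arbitrary, the open set $\bigcup_{n\geq m}\{R_n(T,\cdot)>m\}$ is dense for every $m$. Baire's theorem completes the proof.\hfill$\square$

\section{\textbf{Proofs}}\label{sec4}

\noindent The positive constants $c$, $C$ and the terms $O(1)$ may depend on $F$. We write $\|\cdot\|_2$ for the $L^2$ norm, $V_n:=(X_1^2+\dots+X_n^2)^{1/2}$ and
\[
P(x):=\Pp(|X|>x),\quad\tau(x):=\E[|X|;|X|>x],\quad\psi(x):=\E\min(X^2/x^2,1).
\]
The function $\psi\geq P$, used by Pruitt (1981), is continuous and decreases to $0$. For $j\geq j_0$, with $j_0\geq2$ large enough, choose $x_j$ such that $\psi(x_j)=2^{-j}$. Put
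\[
\sigma_j:=2^{-j}x_j,\qquad\tau_j:=\tau(x_j),\qquad I_j:=\{n:2^j\leq n<2^{j+1}\}.
\]
Since $x^2\psi(x)$ is non-decreasing,
\begin{equation}\label{grow}
x_{j+1}\geq\sqrt2\,x_j,\qquad\text{that is,}\qquad\sigma_j\leq\sqrt2\,\sigma_{j+1}.
\end{equation}
Truncation at $x_j$ gives, for all $n$ and $j\geq j_0$,
\begin{equation}\label{upper}
e_n\leq\sigma_j\sqrt{2^j/n}+2\tau_j .
\end{equation}
By Jensen's inequality, $e_n$ is non-increasing and $ne_n$ is non-decreasing.

We use two elementary facts on logarithmic averages. For bounded $f$, the average of $f(n)$ over $n\leq N$ differs by $o(1)$ from $(\log N)^{-1}\int_0^{\log N}f(\lfloor e^u\rfloor)\,du$. Also, for a sequence $(z_n)$ in a compact metric space, any weak limit of the averages of $\delta_{z_n}$ is carried by the limit points of $(z_n)$. We call the latter fact the \emph{support principle}.

\subsection{Proof of Theorem \ref{T1}}\label{sub1}

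If $\E X^2<\infty$, then $L_n(F)\to\Phi$. So assume that $\E X^2=\infty$.

For a finite measure $M$ on $[-\infty,\infty]$, put $b_\pm:=M\{\pm\infty\}$ and $\nu(dx):=M(dx)/\min(x^2,|x|)$ on $\mathbb R\setminus\{0\}$. With an independent standard normal r.v. $\mathcal N$, define
\begin{equation}\label{WM}
W_M:=\sqrt{M\{0\}}\,\mathcal N+S_\nu+b_--b_+,\qquad e(M):=\E|W_M|+b_++b_- .
\end{equation}
Let $L(M)$ be the law of $W_M$. Consider
\[
M_n(dx):=n\min(x^2,|x|)\,\Pp\big(X/(ne_n)\in dx\big).
\]
For $n\in I_j$, its mass is at most $\sigma_j^2/e_n^2+\tau_j/e_n\leq C$, by Lemma \ref{LA1}. The same lemma gives $ne_n^2\geq c\,\E\min(X^2,x_j^2)\to\infty$. Thus Lemma \ref{LA3} applies: if $M_n\to M$ along a subsequence, then $L_n(F)\to L(M)$ and $e(M)=1$.

If in addition $k/n\to e^t$, that lemma gives $ke_k/(ne_n)\to g:=e(e^tM)>0$. Therefore $M_k\to\theta_tM$, where $\theta_tM$ has mass $e^tM\{0\}/g^2$ at $0$, masses $e^tb_\pm/g$ at $\pm\infty$, and L\'evy measure $e^t\nu(g\,\cdot)$.

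Let $\Pi_N(F)\to\Pi$ along a subsequence. Along a further subsequence, the logarithmic averages of $\delta_{M_n}$ converge to some $\Pi'$. The support principle, applied to $(M_n,L_n(F))$, shows that $\Pi$ is the image of $\Pi'$ under $L$. Now apply it to the pairs $(M_{\lfloor e^u\rfloor},M_{\lfloor e^{u+t}\rfloor})$. Both marginal averages tend to $\Pi'$, and all limit points have the form $(M,\theta_tM)$. Hence $\Pi'$ is invariant under $\theta_t$.

Let $f\geq0$ be bounded and measurable, and suppose that $f(\theta_tM)\to0$ on an invariant set, as $t\to+\infty$ or as $t\to-\infty$. By dominated convergence, $f=0$ $\Pi'$-almost everywhere on that set. We use this three times.

On $\{b_++b_->0\}$, the law of large numbers shows that $L(\theta_tM)$ tends to a point mass as $t\to+\infty$. So $L(M)$ is almost everywhere a point mass on this set.

On $\{M\{0\}>0\}$, we have $L(\theta_tM)\to\Phi$ as $t\to-\infty$. Indeed, for every $\eps>0$,
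\[
\E|S_{z\nu}|\leq\Big(z\int_{|x|\leq\eps}x^2d\nu\Big)^{1/2}+2z\int_{|x|>\eps}|x|\,d\nu,
\]
so that $\E|S_{z\nu}|=o(\sqrt z)$ as $z\downarrow0$. So $L(M)=\Phi$ almost everywhere on this set.

On the set where $M\{0\}=b_\pm=0$ and $\nu$ is finite, the mass of the L\'evy measure of $\theta_tM$ tends to $0$ as $t\to-\infty$. This forces $M=0$, contrary to $e(M)=1$. So this set is null.

An infinitely divisible law determines its Gaussian part and its L\'evy measure. Since $e(M)=1$, we conclude that $\Pi'$-almost every $M$ is of one of three types:
\begin{itemize}
\item[(G)] $M$ is concentrated at $0$, and $L(M)=\Phi$;
\item[(D)] $M$ is concentrated at $\pm\infty$, and $L(M)=\delta_d$ with $d=b_--b_+$;
\item[(J)] $M\{0\}=b_\pm=0$ and $\nu\in\mathcal J$.
\end{itemize}
In case (D), $1=e(M)=2\max(b_+,b_-)$, whence $|d|\leq1/2$. In case (J), the two definitions of $\theta_t$ agree. Thus $\Pi$ is stationary.\hfill$\square$

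\subsection{Proof of Theorem \ref{T2}}

Let $K=\Lambda^2$ with $\Lambda=2^\kappa$, where the integer $\kappa$ is chosen below. Put
\[
P_j:=2^jP(Kx_j)\leq1,\qquad g_j:=\frac{\tau(\Lambda x_j)}{\Lambda\sigma_j},\qquad\Sigma_J:=\sum_{j=j_0}^J\min(1,g_j).
\]
Since $\tau(\Lambda x_j)\geq Kx_jP(Kx_j)$, we have $g_j\geq\Lambda P_j$.

At most one observation is deleted. With $S':=X_1+\dots+X_{n-1}-n\mu$, symmetry gives
\begin{align}
e_n-\E|\widetilde\mu_n-\mu|&=\E\big[|S'+X_n|-|S'|;\ |X_n|>KV_{n-1}\big]\label{ident}\\
&\geq\E\tau(KV_{n-1})-2\,\E\big[|S'|P(KV_{n-1})\big].\nonumber
\end{align}
Split the first $n-1$ observations into two groups of size at least $n':=\lfloor(n-1)/2\rfloor$. The centred sum of each group has $L^1$ norm at most $ne_n$ and is independent of the other group. So the last expectation is at most $(2ne_n+|\mu|)\E P(KV_{n'})$. For large $n$ we obtain
\begin{equation}\label{gainloss}
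1-R_n(\widetilde\mu,F)\geq\frac{\E\tau(KV_{n-1})}{e_n}-6n\,\E P(KV_{n'}).
\end{equation}

Consider the first term for $n\in I_i$, and put $j=i+2\kappa+2$. By Markov's inequality, $\Pp(V_{n-1}>x_{i+2})\leq n\psi(x_{i+2})\leq1/2$. By (\ref{grow}), $Kx_{i+2}\leq\Lambda x_j$. Moreover $\tau_j\leq\tau(\Lambda x_j)+\Lambda\sigma_j$, so (\ref{upper}) gives $e_n\leq4\Lambda\sigma_j+2\tau(\Lambda x_j)$. The first term is therefore at least
\[
\frac{g_j}{2(4+2g_j)}\geq\frac1{12}\min(1,g_j).
\]

Consider the second term for $n\in I_j$. Then $n'\geq2^{j-2}$. Since $e^{-y}\leq1-y/2$ on $[0,1]$,
\[
\Pp(V_{n'}<x_{j-l})\leq\E\exp\Big\{1-\sum_{i\leq n'}\min(X_i^2/x_{j-l}^2,1)\Big\}\leq\exp(1-2^{l-3}).
\]
Splitting according to the position of $V_{n'}$ among the $x_{j-l}$, we get
\[
n\,\E P(KV_{n'})\leq2P_j+2\sum_{l=1}^{j-j_0}2^l\exp(1-2^{l-4})P_{j-l}+2^{j+1}\exp(1-2^{j-j_0-3}).
\]
We have $1/2\leq\sum_{n\in I_j}1/n\leq1$. Hence, for $N\in I_J$ and an absolute constant $C_0$,
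\begin{equation}\label{sumgl}
\sum_{n\leq N}\frac{1-R_n(\widetilde\mu,F)}n\geq\frac{\Sigma_J}{24}-C_0\sum_{j=j_0}^JP_j-O(1).
\end{equation}

We now compare the two sums. Let $s$ be an integer with $1\leq s\leq\kappa/2$. If $P_j\leq2^{-s}$, then $P_j\leq\min(2^{-s},g_j/\Lambda)\leq2^{-s}\min(1,g_j)$. If $P_j>2^{-s}$, then $g_j>2^{\kappa-s}$. In that case also $\psi(Kx_j)>2^{-j-s}$, so that $x_{j+s}>Kx_j$ and $g_{j+s}\leq2^{s-2\kappa}g_j$. Therefore $\Psi_j:=\log_2\max(1,g_j)$ falls by at least $\kappa/2$ between $j$ and $j+s$.

On the other hand, (\ref{grow}) gives $\Psi_{j+1}-\Psi_j\leq\frac12\I(g_{j+1}>1)$. The total downward variation of $\Psi$ up to $J+s$ is thus at most $\Sigma_J/2+O(1)$. Each step lies in at most $s$ of the windows $[j,j+s]$. So at most $(s/\kappa)\Sigma_J+O(1)$ indices $j\leq J$ have $P_j>2^{-s}$, and
\[
\sum_{j=j_0}^JP_j\leq(2^{-s}+s/\kappa)\Sigma_J+O(1).
\]
Choose $s$, and then $\kappa$, so that $C_0(2^{-s}+s/\kappa)\leq1/48$. Put $t_j:=\tau_j/\sigma_j$. By (\ref{grow}), $t_{j+2\kappa}\leq Kg_j$. Thus (\ref{sumgl}) yields
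\begin{equation}\label{final2}
\sum_{n\leq N}\frac{1-R_n(\widetilde\mu,F)}n\geq\frac1{48K}\sum_{j=j_0}^J\min(1,t_j)-O(1).
\end{equation}

\emph{Part (i).} Let $u_j:=x_j\sigma_j=\E\min(X^2,x_j^2)$. Then $u_{j+1}-u_j\leq x_{j+1}\tau_j$, so $1-u_j/u_{j+1}\leq\sqrt2\,t_j$. If $\sum\min(1,t_j)<\infty$, it follows that $u_j$ is bounded and $\E X^2<\infty$. Hence the series diverges to $+\infty$ when $\E X^2=\infty$.

If $\E X^2<\infty$, then $\Pp(V_{n-1}<c\sqrt n)\leq Ce^{-cn}$. So (\ref{ident}) gives $|1-R_n|\leq C\sqrt n\{\tau(c\sqrt n)+e^{-cn}\}$. The series converges because $\sum_nn^{-1/2}\tau(c\sqrt n)\leq C\,\E X^2$.

\emph{Part (ii).} Here $\E X^2=\infty$. Suppose that the conclusion fails. By (\ref{final2}), $J^{-1}\sum_{j\leq J}\min(1,t_j)\to0$ along a further subsequence. The same is then true of the averages of $t_j^*:=\sum_{l=0}^{j-j_0}2^{-l}\min(1,t_{j-l})$.

Let $n\in I_j$ run through any sequence on which $t_j^*\to0$. Given $\eps>0$, Lemma \ref{LA1} and (\ref{grow}) provide a fixed $l$ such that $\eps ne_n\geq x_{j-l}$. Then
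\[
M_n\{|x|>\eps\}\leq\tau_{j-l}/e_n\leq C2^{l/2}t_{j-l}\to0,
\]
so $L_n(F)\to\Phi$ along that sequence. The support principle, applied to $(L_n(F),t_j^*)$, gives $\Pi\{\Phi\}=1$. This is a contradiction.\hfill$\square$

\subsection{Proof of Theorem \ref{T3}}

We first build random distributions which behave according to $\Pi$ for sample sizes up to $e^\ell$. Then we glue independent copies together.

\begin{lemma}\label{block}
Let $\Pi$ be stationary. There are random distributions $H_\ell\in\mathcal F$, $\ell\geq3$, with bounded support, and numbers $r_\rho$ tending to $r(\Pi)$ as $\rho\to\infty$, with the following properties. Put
\[
\alpha_\ell:=\int|x|\,dH_\ell,\qquad\beta_\ell:=\Big(e^{-\ell}\int x^2dH_\ell\Big)^{1/2}.
\]
For every $0<u<1$ and all integers $k\sim e^{u\ell}$, as $\ell\to\infty$:

\noindent(a) the distribution of the random law $L_k(H_\ell)$ tends to $\Pi$;

\noindent(b) $\alpha_\ell=O_p(1)$ and $(k^{-1/2}+\beta_\ell)/e_k(H_\ell)\to0$ in probability;

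\noindent(c) for $\rho\geq1$ and any estimators $T_k$ based on $k$ draws from $H_\ell$,
\[
\liminf\E\min\Big(\frac{|T_k-\mu(H_\ell)|}{e_k(H_\ell)},\rho\Big)\geq r_\rho .
\]
\end{lemma}

\noindent\textbf{Proof.} Draw a law from $\Pi$, and define $H_\ell$ according to its kind. In (c) we may reveal this kind, and the value of $d$, to the estimator. Put $w:=\sqrt\ell$.

\emph{The normal law.} Let $\vartheta$ be uniform on $(1/2,1)$. Let $H_\ell$ put mass $\vartheta e^{-w}$ at $e^w$ and the rest at $0$, so that $\mu(H_\ell)=\vartheta$. Since $ke^{-w}\to\infty$, we have $L_k\to\Phi$ and $e_k\sim\{2\vartheta e^w/(\pi k)\}^{1/2}$. Together with $\beta_\ell\leq e^{(w-\ell)/2}$, this gives (b).

Given the sample, $\vartheta e^{-w}$ has a truncated beta distribution. By its normal approximation, the conditional law of $(\vartheta-\Xb_k)/\{2\Xb_ke^w/(\pi k)\}^{1/2}$ tends to $\Phi$ in probability. As $\Phi$ is symmetric and unimodal, the lower limit in (c) is at least $\int\min(|z|,\rho)\,d\Phi$. This tends to $1$ as $\rho\to\infty$.

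\emph{A point mass $\delta_d$.} Choose $b_\pm\geq0$ with $\max(b_+,b_-)=1/2$ and $b_--b_+=d$. Let $\xi$ be uniform on $(0,w)$. Let $H_\ell$ put masses $b_\pm e^{w-\ell}$ at $\pm e^{\ell-w-\xi}$ and the rest at $0$. Then $\mu(H_\ell)=-de^{-\xi}$, $\alpha_\ell\leq1$ and $\beta_\ell\leq e^{-\xi-w/2}$. With probability tending to one the sample consists of zeros, and
\[
e_k\sim(|d|+b_++b_-)e^{-\xi}=e^{-\xi}.
\]
This gives $L_k\to\delta_d$ and (b).

On the zero sample, the loss is asymptotically $|T_k(0)e^\xi+d|$. For $0<\eta<1$, this is at least $|d|-\eta$ unless $\eta\leq|T_k(0)|e^\xi\leq1$. The latter event has probability at most $\log(1/\eta)/w\to0$. So the lower limit in (c) is at least $|d|$.

\emph{A law $\nu\in\mathcal J$.} In this part, expectations include the draw of $\nu$ from $\Pi(\cdot\,|\mathcal J)$. Let $q(y)$, $y>0$, be the non-increasing rearrangement of $|x|$ under $\nu$. It is positive, $\int_0^1q<\infty$ and $\int_1^\infty q^2<\infty$. Consequently
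\begin{equation}\label{qfacts}
\sqrt y\,q(y)\to0\quad(y\to\infty),\qquad\eps\int_\eps^\infty q^2\to0\quad(\eps\downarrow0).
\end{equation}
Let $\nu^y$ be the outer part of $\nu$ of mass $y$. This means the restriction of $\nu$ to $|x|>q(y)$, plus the appropriate multiple of its restriction to $|x|=q(y)$. Let $H_\ell=H_\ell[\nu]$ be the law of $x/q(1)$ under $\nu^1-\nu^{e^{-\ell}}+e^{-\ell}\delta_0$. Then $\alpha_\ell\leq\int_0^1q/q(1)=O_p(1)$.

As in LePage \textit{et al.} (1981), represent the points of $\mathbf Y$ as $Y_i=\pm q(\Gamma_i)$. Here $\Gamma_1<\Gamma_2<\dots$ form a unit Poisson process independent of $\nu$, and each sign is drawn from its conditional law under $\nu$ given the modulus. Put
\[
y:=\Gamma_{k+1},\qquad\eps:=ye^{-\ell},\qquad\nu':=\theta_{-\log y}\nu .
\]
By stationarity $\nu'$ has the same law as $\nu$, so we may work with $H:=H_\ell[\nu']$. This is the law of $x/q(y)$ under $(\nu^y-\nu^\eps+\eps\delta_0)/y$.

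Almost surely $y/k\to1$ and $\eps\to0$, and $\int_0^yq=o(\sqrt y)$ by (\ref{qfacts}). Lemma \ref{LA3} therefore shows that $L_k(H)$ tends to the law of $S_\nu$ and that $kq(y)e_k(H)\to1$. The ratio in (b) is then at most
\[
(1+o(1))\Big\{\sqrt y\,q(y)+\Big(\eps\int_\eps^\infty q^2\Big)^{1/2}\Big\}\to0 .
\]

Given $\nu$ and $y$, the points $Y_1,\dots,Y_k$, taken in random order, form a sample from $\nu^y/y$. Also $|Y_{k+1}|=q(y)$. So the law of $(Y_i/|Y_{k+1}|)_{i\leq k}$, in random order, is within $ke^{-\ell}\to0$ in total variation of that of a sample from $H$. Evaluate $T_k$ on these ratios. Then
\[
kq(y)\{T_k-\mu(H)\}=S^{(k)}-\Delta^{(k)},
\]
where
\[
S^{(k)}:=\sum_{i\leq k}Y_i-\frac ky\int x\,d(\nu^y-\nu^\eps),\qquad\Delta^{(k)}:=\sum_{i\leq k}Y_i-k|Y_{k+1}|T_k .
\]
As $z\to\infty$, the martingale $\sum_{\Gamma_i\leq z}Y_i-\int x\,d\nu^z$ converges almost surely to $S_\nu$. Moreover $Y_{k+1}\to0$, $\int x\,d\nu^\eps\to0$ and $(1-k/y)\int x\,d\nu^y=O_p(k^{-1/2})\,o(\sqrt k)$. Hence $S^{(k)}\to S_\nu$ in probability.

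The variable $\Delta^{(k)}$ is an equivariant function of $\mathbf Y$, apart from the random ordering of the sample and of ties. This ordering is uniform given $(\nu,\mathbf Y)$, so it cannot lower the risk. The lower limit in (c) is thus at least $\inf_\Delta\E\min(|S_\nu-\Delta|,\rho)$, the infimum being over equivariant functions.

It remains to let $\rho\to\infty$. Given $\Delta$ and $b>0$, put $\Delta':=\Delta\,\I(|\Delta|\leq bY^*)$ and $U:=|S_\nu|+bY^*$. Then
\[
|S_\nu-\Delta'|\leq\min(|S_\nu-\Delta|,\rho)+|S_\nu|\,\I(2|S_\nu|>bY^*)+U\,\I(U>\rho).
\]
The sum of the points of $\mathbf Y$ with independent random signs is distributed as the difference of two independent copies of $S_{\nu/2}$. Its conditional mean modulus given $\mathbf Y$ is at least $Y^*$. Hence
\begin{equation}\label{ystar}
\E Y^*\leq2\quad\text{for every }\nu\in\mathcal J.
\end{equation}
Since also $Y^*>0$, the last two terms in the bound on $|S_\nu-\Delta'|$ have small expectation when $b$, and then $\rho$, is large. So the truncated infimum tends to the untruncated one. Adding the three contributions with their weights under $\Pi$ defines $r_\rho$ and proves the lemma.\hfill$\square$\medskip

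\emph{Construction of $G$.} For $i\geq1$, take independent distributions from Lemma \ref{block} with $\ell=\ell_i:=2i+1$. From now on we write them as $H_i$, with parameters $\alpha_i$ and $\beta_i$. With $u$ uniform on $(0,1)$ and independent of the $H_i$, put
\[
n:=\lfloor e^{i^2+u\ell_i}\rfloor,\qquad k:=\lceil ne^{-i^2}\rceil .
\]
By (b), we can choose $1\leq c_i\uparrow\infty$, with $c_{i+1}\leq3c_i/2$, so slowly that
\[
\eps_i:=c_i(k^{-1/2}+\beta_i)/e_k(H_i)\to0\quad\text{in probability.}
\]
We have $e_k(H_i)\leq2\alpha_i$ and $ke_k(H_i)^2\leq\int x^2dH_i$. So (b) also shows that, with probability tending to one,
\begin{equation}\label{good}
\alpha_i\leq c_i,\qquad\beta_i\leq1/2,\qquad\int x^2dH_i\geq2 .
\end{equation}
When (\ref{good}) fails, replace $H_i$ by $(\delta_0+\delta_2)/2$, which satisfies it. Properties (a)--(c) are unaffected.

Put $a_1:=1$, $a_{i+1}:=a_i\beta_i$ and $s_i:=a_ie^{i^2}$. A draw from $G$ is obtained as follows. With probability $e^{-i^2}$ it has label $i$ and equals $s_i$ times a draw from $H_i$. With the remaining probability it is $0$. By (\ref{good}), the labels above $i$ contribute to the first absolute moment at most
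\begin{equation}\label{future}
\sum_{j>i}a_j\alpha_j\leq6c_ia_i\beta_i .
\end{equation}
In particular $G\in\mathcal F$. Label $j$ contributes to the second moment
\[
a_j^2e^{j^2}\int x^2dH_j=a_{j+1}^2e^{(j+1)^2}.
\]
These terms at least double at each step, so the labels below $i$ contribute at most $2a_i^2e^{i^2}$.

\emph{The profile of $G$.} Fix $G$ and $u$, and split $n(\Xb_n-\mu(G))/s_i$ into three centred sums according to the label. The labels above $i$ give $L^1$ norm at most $12c_ik\beta_i$, and those below $i$ at most $\sqrt{2k}$. The number $k'$ of draws with label $i$ is binomial, with $|\E k'-k|\leq1$ and $\E|k'-k|\leq\sqrt k+1$. So their centred sum is within $3c_i\sqrt k$, in $L^1$, of the centred sum of exactly $k$ draws from $H_i$.

The total discrepancy is at most $12\eps_ike_k(H_i)$. With absolute implied constants, it follows that
\begin{equation}\label{close}
\frac{e_n(G)}{a_ie_k(H_i)}=\frac{k}{ne^{-i^2}}\{1+O(\eps_i)\},\qquad d_{BL}\big(L_n(G),L_k(H_i)\big)=O\big(\min(1,\eps_i)\big),
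\end{equation}
where $d_{BL}$ is the bounded Lipschitz metric.

Let $f$ be Lipschitz on $\mathcal L$. The variables $\int_0^1f(L_k(H_i))\,du$ are bounded and independent, and by (a) their means tend to $\int f\,d\Pi$. The variables $\int_0^1\min(1,\eps_i)\,du$ are also bounded and independent, with means tending to $0$. Apply Kolmogorov's strong law with weights $\ell_i$, and use (\ref{close}) and $\ell_i/i^2\to0$. We obtain $\int f\,d\Pi_N(G)\to\int f\,d\Pi$ almost surely. Countably many functions $f$ suffice, so $G\in\mathcal D(\Pi)$ almost surely.

\emph{The risk.} The sample contains a label above $i$ with probability at most $2ne^{-(i+1)^2}$, which tends to $0$ for each $u$. Replace such draws by $0$. Then
\[
T':=\frac1{a_i}\Big\{T_n-\sum_{j<i}a_j\mu(H_j)\Big\}
\]
is a function of $k'$ draws from $H_i$ and of variables independent of $H_i$ and of these draws. Since $k'/k\to1$ in probability, monotonicity gives $e_{k'}(H_i)/e_k(H_i)\to1$. By (\ref{future}) and (\ref{close}),
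\[
\min\Big(\frac{|T_n-\mu(G)|}{e_n(G)},\rho\Big)-\min\Big(\frac{|T'-\mu(H_i)|}{e_{k'}(H_i)},\rho\Big)\to0\quad\text{in probability.}
\]
Apply (c) conditionally on those independent variables, and then Fatou's lemma in $u$. The expectation of the first minimum has lower limit at least $r_\rho$ as $i\to\infty$.

Let $\Rb_N^\rho\leq\Rb_N$ denote the average risk for this truncated loss. Averaging over $i$ gives $\liminf_N\E\Rb_N^\rho(T,G)\geq r_\rho$. As $\Rb_N^\rho\leq\rho$, the reverse Fatou lemma gives $\E\limsup_N\Rb_N(T,G)\geq r_\rho$. Letting $\rho\to\infty$ completes the proof.\hfill$\square$

\subsection{Proof of Theorem \ref{T4}}

Almost surely, $Z_1/n\to0$ and $v_n^2\leq(Z_1/n)\,n^{-1}\sum_{i\leq n}|X_i|\to0$. By (\ref{expert}),
\[
|\widehat\mu_n-\Xb_n|\leq2Z_1/n+\min(\sqrt{v_n},Z_1v_n^2).
\]
This proves consistency. If $\E X^2<\infty$, then almost surely $Z_1=o(\sqrt n)$ and $nv_n^2=O(1)$, which gives the last assertion. The proof of (\ref{attain}) has two steps.\medskip

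\emph{Step 1: comparison with each rule.} Write $A_a=(A_{n,a})_n$, taken equal to $\Xb_n$ for $n\leq3$. We show that, for every $F\in\mathcal F$ and every fixed $a$,
\begin{equation}\label{oracle}
\Rb_N(\widehat\mu,F)\leq\Rb_N(A_a,F)+O\Big(\frac{(\log\log N)^2}{(\log N)^{1/4}}\Big).
\end{equation}
Fix $p\geq a$. The sums over $m$ and $n$ below run over an initial segment of $\mathcal E_p$, so that $\sum1/n\leq2^p=h^4$. For $b\leq p$, put
\[
\ell_n(b):=\frac{|A_{n,b}-\mu|-|B_n-\mu|}{e_n},\qquad\omega_n:=\frac{\|v_n\|_2}{e_n}.
\]
Then $|\ell_n(b)|\leq pv_n/e_n$, and $\omega_n\leq C$ by Lemma \ref{LA2}. By convexity,
\[
R_n(\widehat\mu,F)-R_n(A_a,F)\leq\E\big[\langle w_n,\ell_n\rangle-\ell_n(a)\big].
\]

Let $w_n^\circ$ be the weights (\ref{new}) with $[\ell_m]_h$ in place of $\widehat\ell_{m,n}$. Apply Hoeffding's lemma to the ratios of their successive normalizing constants, as in Cesa-Bianchi and Lugosi (2006, Theorem 2.2). For every realization, this gives
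\begin{equation}\label{hedge}
\sum_n\frac{\langle w_n^\circ,[\ell_n]_h\rangle-[\ell_n(a)]_h}n\leq h^3\log p+\frac1{8h^3}\sum_n\frac{4h^2}{n^2}\leq h^3\log p+1 .
\end{equation}
Since $|x-[x]_h|\leq x^2/h$, removing the truncation in (\ref{hedge}) costs at most $2\sum_np^2\omega_n^2/(hn)\leq Cp^2h^3$ in expectation.

It remains to replace $w_n^\circ$ by $w_n$. For $m<n$, put
\[
\zeta:=\big(|\Xb_n-\mu|+|\widehat e_{m,n}-e_m|\big)/e_m .
\]
Let $W_1,\dots,W_k$, $k=\lfloor n/m\rfloor$, be the block means minus $\mu$, and let $\epsilon_l$ be independent random signs. Symmetrization, used in both directions, gives
\[
\E\Big|\frac1k\sum_l(|W_l|-e_m)\Big|\leq2\,\E\Big|\frac1k\sum_l\epsilon_lW_l\Big|\leq4e_{km}\leq8e_n,
\]
because $n/2\leq km\leq n$. Also $|\widehat e_{m,n}-k^{-1}\sum_l|W_l||\leq|\Xb_n-\mu|$. Hence $\E\zeta\leq10e_n/e_m$.

We claim that $\max_b|\widehat\ell_{m,n}(b)-[\ell_m(b)]_h|\leq5h\zeta$. This is clear if $\zeta>1/2$. Otherwise $\widehat e_{m,n}\geq e_m/2$, and changing the numerator costs at most $4\zeta$. Changing the denominator costs at most $h\zeta$, since $|[zx]_h-[x]_h|\leq h(1-1/z)$ for $z\geq1$. This proves the claim. Thus
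\[
\Theta_n:=\sum_{m<n}\frac1m\max_b\big|\widehat\ell_{m,n}(b)-[\ell_m(b)]_h\big|
\]
satisfies $\E\Theta_n\leq50hD_n$, where $D_n:=\sum_{m<n}e_n/(me_m)$.

Differentiating the exponential weights shows that $\sum_b|w_n(b)-w_n^\circ(b)|\leq2\min(1,h^{-3}\Theta_n)$. By the Cauchy--Schwarz inequality,
\[
\E|\langle w_n-w_n^\circ,\ell_n\rangle|\leq2p\,\omega_n\big(h^{-3}\E\Theta_n\big)^{1/2}\leq\frac{Cp}h\,\omega_n(1+D_n).
\]
The quantity $D_n$ need not be bounded. However, the second part of Lemma \ref{LA2} gives
\[
\sum_n\frac{\omega_nD_n}n=\sum_m\frac1{me_m}\sum_{n>m}\frac{\|v_n\|_2}n\leq C\sum_m\frac1m\leq Ch^4 .
\]
So the change of weights costs at most $Cph^3$. Altogether,
\[
\sum_n\frac{R_n(\widehat\mu,F)-R_n(A_a,F)}n\leq Cp^22^{3p/4}.
\]
Sum this over $a\leq p\leq\log_2\log_2N$. The finitely many earlier sample sizes contribute a constant, and (\ref{oracle}) follows.\medskip

\emph{Step 2: the risk of a rule.} Put $c_a:=2+\sup|\varphi_a|$, the supremum being over arguments in $[0,1]$. Then
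\begin{equation}\label{near}
|A_{n,a}-\Xb_n|\leq c_aZ_1/n,\qquad|T_{n,a}-B_n|\leq c_aZ_1/n .
\end{equation}
If $\E X^2<\infty$, then $\E Z_1=o(\sqrt n)$. So $R_n(A_1,F)\to1=r(\Pi)$, and (\ref{oracle}) gives (\ref{attain}).

Now let $\E X^2=\infty$. It suffices to prove (\ref{attain}) along subsequences on which the averages of $\delta_{M_n}$ converge, say to $\Pi'$, as in Section \ref{sub1}. By Lemma \ref{LA2}, $(A_{n,a}-\mu)/e_n$ is bounded in $L^2$ for fixed $a$. Let $n$ run through any sequence on which $M_n\to M$, with $M$ of one of the three types. We apply Lemma \ref{LA3}.

For type (G), $Z_1/(ne_n)\to0$ in $L^1$. By (\ref{near}), $R_n(A_a,F)\to1$.

For type (D), $Z_1/(ne_n)\to0$ in probability. So $(A_{n,a}-\mu)/e_n\to d$ in probability, and $R_n(A_a,F)\to|d|$.

For type (J), note that $v_n\to0$ almost surely. Also $nv_n^2\to\infty$ almost surely, because $nv_n^2\geq n^{-1}\sum_i\min(X_i^2,z)-2z/n$ for each $z>0$. By (\ref{expert}), (\ref{near}) and $nv_n\geq Z_3$, it follows that, with probability tending to one, $A_{n,a}\neq T_{n,a}$ implies $c_aZ_1\geq aZ_3$. Joint convergence and uniform integrability then give
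\[
\limsup R_n(A_a,F)\leq\E|S_\nu-\Delta_a(\mathbf Y)|+c_a\E\big[Y^*;\ c_aY^*\geq aY^{(3)}\big],
\]
where $Y^{(3)}>0$ is the third largest modulus in $\mathbf Y$.

Apply the support principle to the pairs $(M_n,R_n(A_a,F))$. Together with (\ref{oracle}), it yields
\begin{align*}
\limsup\Rb_N(\widehat\mu,F)\leq{}&\Pi\{\Phi\}+\int_{\{\delta_d:\,|d|\leq1/2\}}|d|\;d\Pi+\int_{\mathcal J}\E|S_\nu-\Delta_a(\mathbf Y)|\,d\Pi\\
&+c_a\int_{\mathcal J}\E\big[Y^*;\ c_aY^*\geq aY^{(3)}\big]\,d\Pi .
\end{align*}
Let $a\to\infty$ through the indices of one fixed polynomial. Then $c_a$ is constant, and the last term tends to $0$ by (\ref{ystar}).

Finally, every equivariant $\Delta$ has the form $y^*\varphi$, where $\varphi$ is a measurable function of the ratios in (\ref{corr}). If its integrated risk is finite, then $\varphi$ is integrable for the measure
\[
B\mapsto\int_{\mathcal J}\E[Y^*;\ \text{the ratios lie in }B]\,d\Pi
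\]
on $[0,1]^{\mathbb N}$. This measure is finite by (\ref{ystar}). By the Stone--Weierstrass theorem, the rational polynomials are dense in its $L^1$ space. So the infimum over the $\Delta_a$ equals the infimum in (\ref{bound}). This proves (\ref{attain}).\hfill$\square$

\subsection{Proof of Corollary \ref{cor}}

Every sequence of values of $N$ has a subsequence on which $\Pi_N(F)$ converges. So Theorem \ref{T4} gives the upper bound in (i). Theorem \ref{T3} gives the lower bound, since $\mathcal D(\Pi)\subset\mathcal D(\mathcal P)$ for $\Pi\in\mathcal P$.

If $\Pi\{\Phi\}=1$, then $r(\Pi)=1$. Otherwise, Theorem \ref{T2} gives $\limsup_N\Rb_N(\widetilde\mu,G)<1$ for every $G\in\mathcal D(\Pi)$, and Theorem \ref{T3} with $T=\widetilde\mu$ gives $r(\Pi)<1$. Lastly, all profiles of $F$ are concentrated at $\Phi$ exactly when $L_n(F)\to\Phi$ along a set of logarithmic density one. This proves (ii).\hfill$\square$

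\section{\textbf{Concluding notes}}\label{sec5}

\noindent Tail-corrected estimators of the mean were designed for power laws. For absolute error, and on logarithmic average over sample sizes, we have shown that the underlying idea is optimal without any such assumption. A correction computed from the extreme observations reaches the minimax risk over every generalized domain of attraction, and the right correction can be learned from the sample itself. The sample mean is efficient in this sense only when the central limit theorem holds at almost all scales.

The results are asymptotic. The remainder in (\ref{oracle}) decreases slowly, we give no rate in (\ref{attain}), and the constant $K$ produced by our proof is very large. So we make no claim for $\widehat\mu_n$ at moderate sample sizes. Nor do we obtain confidence intervals when the variance is infinite, which is the purpose of the stronger assumptions of Peng (2001) and Brahimi \textit{et al.} (2013).

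\appendix
\section{Appendix}
\subsection{Auxiliary results}

We keep the notation of Section \ref{sec4}, with $F\in\mathcal F$. Two-sided estimates of $e_n$ such as the following are classical; see Klass (1980).

\begin{lemma}\label{LA1}
For $j\geq j_0$ and $n\in I_j$,
\[
c(\sigma_j+\tau_j)\leq e_n\leq\sigma_j+2\tau_j\qquad\text{and}\qquad\sum_{i\geq j}\sigma_i\leq Ce_n .
\]
\end{lemma}

\noindent\textbf{Proof.} The upper bound on $e_n$ is (\ref{upper}). The Cauchy--Schwarz and Marcinkiewicz--Zygmund inequalities give
\[
\sqrt n\,e_1\leq\E\Big(\sum_{i\leq n}(X_i-\mu)^2\Big)^{1/2}\leq Cne_n .
\]
Hence $\E V_n\leq Cne_n+|\mu|\sqrt n\leq C'ne_n$. The event that exactly one $|X_i|$ exceeds $x_j$ shows that $\E V_n\geq n\tau_j(1-2^{-j})^{n-1}\geq cn\tau_j$. The sum $\sum_i\min(X_i^2/x_j^2,1)$ has mean in $[1,2)$ and second moment at most $6$. By the Paley--Zygmund inequality, it is at least $1/2$ with probability at least $1/24$. So $\E V_n\geq cx_j\geq cn\sigma_j/2$, and the lower bound follows.

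By (\ref{grow}) and Fubini's theorem,
\[
(1-2^{-1/2})\sum_{i>j}\sigma_i\leq\sum_{i\geq j}(x_{i+1}-x_i)2^{-i-1}\leq\int_{x_j}^\infty\psi(x)\,dx\leq\sigma_j+2\tau_j .
\]
This gives the last assertion.\hfill$\square$

\begin{lemma}\label{LA2}
For all $n,m\geq4$,
\[
\|v_n\|_2+\|B_n-\mu\|_2\leq Ce_n\qquad\text{and}\qquad\sum_{n\geq m}\frac{\|v_n\|_2}n\leq Ce_m .
\]
\end{lemma}

\noindent\textbf{Proof.} For each fixed $n$ these norms are finite, since $\Pp(Z_3>x)=O(x^{-3})$. So let $n\in I_j$ with $j\geq j_0$. Let $N_s$ be the number of $|X_i|$ above $x_{j+s}$. Then
\[
Q_n:=\sum_{i\geq3}Z_i\,\I(Z_i>x_j)\leq\sum_{s\geq0}x_{j+s+1}(N_s-2)^+ .
\]
The variable $N_s$ is binomial with mean at most $2^{1-s}$. Hence
\[
\E\big[((N_s-2)^+)^2\big]\leq\E[N_s(N_s-1)(N_s-2)]\leq2^{3(1-s)},
\]
and $\|Q_n\|_2/n\leq C\sum_{s\geq1}2^{-s/2}\sigma_{j+s}$. With $X_i':=X_i\I(|X_i|\leq x_j)$, we have
\[
nv_n\leq\Big(\sum_iX_i'^2\Big)^{1/2}+Q_n,\qquad\Big|nB_n-\sum_iX_i'\Big|\leq2x_j+Q_n .
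\]
Since $\E X_1'^2\leq2^{-j}x_j^2$, it follows that
\[
\|v_n\|_2\leq C\sum_{s\geq0}2^{-s/2}\sigma_{j+s},\qquad\|B_n-\mu\|_2\leq\tau_j+C\sum_{s\geq0}2^{-s/2}\sigma_{j+s}.
\]
Lemma \ref{LA1} gives the first assertion. For $m\in I_j$, summing over the blocks $I_j,I_{j+1},\dots$ bounds the series by $C\sum_{i\geq j}\sigma_i\leq Ce_m$.\hfill$\square$

\begin{lemma}\label{LA3}
Let $k\to\infty$, and for each $k$ let $\xi_1,\dots,\xi_k$ be independent copies of an integrable r.v. $\xi$ whose law depends on $k$. Suppose that $k(\E\xi)^2\to0$ and that
\[
M^{(k)}(dx):=k\min(x^2,|x|)\,\Pp(\xi\in dx)
\]
converges weakly on $[-\infty,\infty]$ to a finite measure $M$. Then, in the notation (\ref{WM}), $\sum_i(\xi_i-\E\xi)$ converges in distribution to $W_M$, and its mean absolute value tends to $e(M)$. The convergence holds jointly with that of any fixed number of largest positive and negative parts of the $\xi_i$ to those of $\mathbf Y$. If $b_\pm=0$, the centred sums and $\max_i|\xi_i|$ are uniformly integrable.
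\end{lemma}

\noindent\textbf{Proof.} First let $b_\pm=0$. For each $\eps>0$ we have $\E[|\xi|;|\xi|>\eps]=O(1/k)$, so the truncated means are also $o(k^{-1/2})$. Convergence in distribution is then the classical theorem on triangular arrays (Feller, 1971, Chapter XVII). The terms of modulus above a continuity point $\eps$ converge to the corresponding points of $\mathbf Y$. Conditionally on them, the other terms are independent with the truncated law, which gives the joint convergence.

For $z>1$, the centred sum of the terms with $|\xi_i|\leq z$ is bounded in $L^2$. The centred sum of the other terms, and their largest modulus, have $L^1$ norm at most $2M^{(k)}\{|x|>z\}$. This gives uniform integrability.

In general, choose $z_k\to\infty$ so slowly that the restriction of $M^{(k)}$ to $[-z_k,z_k]$ tends to the restriction of $M$ to $\mathbb R$. The first case applies to the centred sum $U_k$ of the terms with $|\xi_i|\leq z_k$. Let $U_k'$ be the sum of the other terms. Since $k\Pp(|\xi|>z_k)\to0$, we have
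\[
\Pp(U_k'\neq0)\to0,\qquad\E U_k'\to b_+-b_-,\qquad\E|U_k'|\to b_++b_- .
\]
This gives the limit $W_M$. By the uniform integrability of $U_k$,
\[
\E|U_k-\E U_k'+U_k'|=\E|U_k-\E U_k'|+\E|U_k'|+o(1)\to e(M).
\]
The lemma is proved.\hfill$\square$

\end{document}
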